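# A Short Proof of Hald's Theorem on a Newton-Moser Type Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Hald's theorem on the quadratic convergence of an inversion-free Newton iteration near a simple root, with the original hypotheses and constants. The proof consists of a single bound for the derivative of the map $x\mapsto x-y_nf(x)$. It also applies to systems whose Jacobian is Lipschitz continuous and boundedly invertible near the root. From the same map we obtain Hald's a posteriori error bound, under its original hypotheses, without using Kantorovich's theorem.

## 1. Introduction

This note is concerned with the iteration

$$x_{n+1}=x_n-y_nf(x_n),\tag{1.1}$$

$$y_{n+1}=y_n\,[\,2-f'(x_{n+1})\,y_n\,]\tag{1.2}$$

for solving $f(x)=0$. It is Newton's method with the reciprocal of the derivative replaced by an approximation $y_n$, which is updated by one step of Schulz's iteration [10]. The scheme goes back to Ulm [11] and is a variant of a method of Moser [6], see also Zehnder [12]. Hald [4, Theorem 1] proved that near a simple root of a function with bounded second derivative, a weighted sum $s_n$ of the errors in the two equations satisfies $s_{n+1}\le 2s_n^2$, provided $s_0<\frac12$.

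The scheme was later studied in [8, 9] in connection with Pták's nondiscrete induction, in [3] by recurrence relations, and in [2] under weaker smoothness assumptions. A derivative-free version is analysed in [1]. We know of no earlier proof of Hald's inequality that is simpler than his own.

Hald treats the two errors separately. He finds a recursion for the first from Taylor's formula with remainder, and estimates the second by another decomposition. Our observation is that one estimate is enough. Freeze $y_n$ and put $g(x)=x-y_nf(x)$. Then $s_n$ is a Lipschitz constant for $g$ on a suitable interval, and both new errors can be read off from this fact: the first is an increment of $g$ and the second is a value of $(g')^2$.

The use of such a map as a contraction is classical in the theory of the simplified Newton method and of verified error bounds, see [7] and [5]. The quantity $s_n$, the bounds for $y_n$ and $x_{n+1}-x_n$, and the squaring identity used below are all in [4]. Our contribution is the reduction of Hald's estimates to the one inequality (2.1).

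In Section 2 we prove the theorem and its two corollaries. In Section 3 we pass to systems and derive the error bound of [4, Theorem 2] from the contraction principle.

## 2. A Single Equation

Let $f$ be twice differentiable on an open interval $B$ whose midpoint $\alpha$ is a root of $f$, and suppose that

$$m=\inf_B|f'|>0,\qquad M=\sup_B|f''|<\infty .$$

As in [4] we write

$$e_n=x_n-\alpha,\qquad d_n=1-y_nf'(x_n),\qquad c=\frac{9M}{4m},\qquad s_n=|d_n|+c|e_n| .$$

**Theorem 1** (Hald). Suppose that $x_0\in B$ and $s_0<\frac12$. Then the iterates $x_n$ remain in $B$, and $s_{n+1}\le 2s_n^2$ for every $n\ge0$.

*Remark.* The only tool in the proof is the mean value theorem. The constant $c$ is chosen so that the bound $\frac23c$ for $|g''|$, multiplied by the radius $\frac32|e_n|$ of the interval below, equals $c|e_n|$.

*Proof.* Assume inductively that $x_n\in B$ and $s_n<\frac12$, and let $g(x)=x-y_nf(x)$. Since $m|y_n|\le|1-d_n|\le\frac32$, we have $|g''|\le\frac23c$ on $B$. As $g'(x_n)=d_n$, it follows that

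$$|g'|\le s_n\quad\text{on the interval}\quad J=\{x\in B:\ |x-x_n|\le\tfrac32|e_n|\}.\tag{2.1}$$

This interval contains $x_n$ and $\alpha$, so $|e_{n+1}|=|g(x_n)-g(\alpha)|\le s_n|e_n|\le\frac12|e_n|$. Hence it also contains $x_{n+1}$. By (1.2) we have $d_{n+1}=[1-y_nf'(x_{n+1})]^2=g'(x_{n+1})^2$, and therefore

$$s_{n+1}=g'(x_{n+1})^2+c|e_{n+1}|\le s_n^2+s_n\,c|e_n|\le2s_n^2<\tfrac12 .\qquad\square$$

The explicit rates in [4] follow from the same inequality. Put $q=2s_0$, so that $2s_n\le q^{2^n}$ by Theorem 1.

**Corollary 1.** Under the hypotheses of Theorem 1,

$$c|e_n|\le\frac{q^{2^n}}{2^{n+1}}\quad(n\ge0),\qquad |d_n|\le\frac{q^{2^n}}{4}\quad(n\ge1).$$

*Remark.* The restriction $n\ge1$ is implicit in [4]. It is needed, because $|d_0|=q/2$ when $x_0=\alpha$.

*Proof.* We showed above that $|e_{k+1}|\le s_k|e_k|$ and $|d_{k+1}|\le s_k^2$. Thus $c|e_n|\le s_{n-1}\cdots s_0\cdot s_0$ and $|d_n|\le s_{n-1}^2$. Now insert $s_k\le\frac12q^{2^k}$. $\square$

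**Corollary 2.** Under the hypotheses of Theorem 1, for every $n\ge 0$,

$$\left|\frac1{f'(\alpha)}-y_n\right|\le\frac{q^{2^n}}{2m}.$$

*Proof.* The left side equals $|g'(\alpha)/f'(\alpha)|$, which is at most $s_n/m$ by (2.1). $\square$

## 3. Systems of Equations. Error Bounds

Let $F$ be a differentiable map from a subset of $\mathbb R^N$ into $\mathbb R^N$. We use an arbitrary vector norm and the induced matrix norm. The iteration now reads

$$x_{n+1}=x_n-A_nF(x_n),\qquad A_{n+1}=2A_n-A_nF'(x_{n+1})A_n .$$

For fixed $n$ we put $G(x)=x-A_nF(x)$, and we let $D_n=I-A_nF'(x_n)$. Then

$$G(x_n)=x_{n+1},\qquad G'(x_n)=D_n,\qquad D_{n+1}=[I-A_nF'(x_{n+1})]^2=G'(x_{n+1})^2.\tag{3.1}$$

Hald notes that his argument can be adapted to systems. The proof in Section 2 carries over with the same constants.

**Theorem 1′.** Let $B$ be an open ball centered at a root $\alpha$ of $F$. Suppose that for all $x,y\in B$ the matrix $F'(x)$ is nonsingular and

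$$\|F'(x)^{-1}\|\le1/m,\qquad\|F'(x)-F'(y)\|\le M\|x-y\| .$$

Put $e_n=x_n-\alpha$, $c=9M/(4m)$ and $s_n=\|D_n\|+c\|e_n\|$. If $x_0\in B$ and $s_0<\frac12$, then the iterates remain in $B$, and $s_{n+1}\le2s_n^2$ for every $n\ge0$.

*Proof.* Let $x_n\in B$ and $s_n<\frac12$. Then $A_n=(I-D_n)F'(x_n)^{-1}$ has norm at most $3/(2m)$, so $G'$ has Lipschitz constant $\frac23c$. Hence $\|G'\|\le s_n$ on the convex set $J=\{x\in B:\|x-x_n\|\le\frac32\|e_n\|\}$. The mean value inequality gives $\|e_{n+1}\|\le s_n\|e_n\|$, so $x_{n+1}\in J$. By (3.1), $s_{n+1}\le s_n^2+s_nc\|e_n\|\le2s_n^2<\frac12$. $\square$

We turn to the a posteriori bound, in which no root is assumed to be known.

**Theorem 2** (Hald). Fix $n\ge1$, and let $F'$ have Lipschitz constant $\gamma$ on a neighborhood $B$ of $x_n$. Assume that $\varepsilon=\|I-A_{n-1}F'(x_n)\|<1$, and set

$$\beta=\frac{\|A_n\|}{1-\varepsilon^2},\qquad\eta=\frac{\|A_nF(x_n)\|}{1-\varepsilon^2}.$$

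Assume further that $\beta\gamma\eta<\frac12$ and that $B$ contains the closed ball $S$ with center $x_n$ and radius

$$r=\frac{2\eta}{1+\sqrt{1-2\beta\gamma\eta}} .$$

Then $F$ has exactly one root $\alpha$ in $S$, and

$$\|x_{n+1}-\alpha\|\le(2\beta\gamma\eta+\varepsilon^2)\,\eta .$$

*Remark.* For $\gamma>0$ the radius equals $(1-\sqrt{1-2\beta\gamma\eta})/(\beta\gamma)$, as in [4]. The proof given there estimates $F'(x_n)^{-1}$, applies Kantorovich's theorem to an auxiliary Newton step, and compares that step with $x_{n+1}$. Working with $G$ makes all three steps unnecessary.

*Proof.* The number $r$ satisfies

$$\tfrac12\beta\gamma r^2=r-\eta,\qquad\beta\gamma r<1,\qquad r\le2\eta .$$

By (3.1), applied at step $n-1$, we have $\|D_n\|\le\varepsilon^2$. Thus for $x\in S$

$$\|G'(x)\|\le\varepsilon^2+(1-\varepsilon^2)\beta\gamma\|x-x_n\|\le\varepsilon^2+(1-\varepsilon^2)\beta\gamma r<1 .$$

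Integrating the first of these bounds along the segment from $x_n$ to $x$, we get

$$\|G(x)-x_{n+1}\|\le\varepsilon^2r+(1-\varepsilon^2)(r-\eta)=r-(1-\varepsilon^2)\eta.\tag{3.2}$$

Since $\|x_{n+1}-x_n\|=(1-\varepsilon^2)\eta$, the map $G$ is a contraction of $S$ into itself, and it has a unique fixed point $\alpha$ in $S$. The inequality $\|I-A_nF'(x_n)\|<1$ shows that $A_n$ is nonsingular, so the fixed points of $G$ are exactly the roots of $F$. Finally, (3.2) with $x=\alpha$ yields

$$\|\alpha-x_{n+1}\|\le\tfrac12\beta\gamma r^2+\varepsilon^2\eta\le(2\beta\gamma\eta+\varepsilon^2)\,\eta .\qquad\square$$
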